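# On the optimal signal strength and number of iterations for iteratively sure independence screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Jiang and Lan (2018) proved sure screening properties for three types of iterative algorithms, including ISIS and Vanilla ISIS (Van-ISIS). Their theorems require polynomially many iterations and signals far above the detection limit. For Van-ISIS, they only show that some unspecified iterate covers the true model. We prove that Van-ISIS with the SCAD penalty and a periodic sequence of tuning parameters reaches exactly the true model, and never leaves it, once $\beta_{\min}\ge C\sigma\sqrt{\log p/n}$. With $t$ relevant predictors and at least $t$ candidates per iteration, this takes $O(\min\{t,1+\log(\|\beta\|/\beta_{\min})\})$ iterations. The signal strength is of minimax order, and a refined iteration bound is of optimal order for every coefficient vector. With the tuning parameter held constant, the same algorithm can fail at arbitrarily large sample sizes. We also sharpen the three original theorems for constant tuning parameters.

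## 1. Introduction

When predictors greatly outnumber observations, it is common to discard most of them by a cheap screening rule before applying a selection method such as LASSO (Tibshirani, 1996) or SCAD (Fan and Li, 2001). Such a rule should have the sure screening property: it should keep every relevant predictor with probability tending to one. Fan and Lv (2008) established this property for sure independence screening, assuming that relevant predictors are marginally correlated with the response.

To find predictors that are only jointly relevant, Fan and Lv (2008) proposed the iterative algorithm ISIS. The Van-ISIS algorithm of Fan et al. (2009), and its variant Van-ISIS-R (Saldana and Feng, 2018), may also delete predictors chosen earlier.

Zhang, Jiang and Lan (2018), henceforth ZJL, proved sure screening properties for these algorithms by extending the analysis of forward regression in Wang (2009). Suppose that the true model size $t$, $\log p$ and $\mathrm{var}(y)$ have orders $n^{\xi_t}$, $n^{\xi_p}$ and $n^{\xi_y}$, and that the smallest signal $\beta_{\min}$ has order $n^{-\xi_\beta}$. ZJL require
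$$\xi_p+3(\xi_t+\xi_y+2\xi_\beta)<1$$
and order $n^{\xi_y+2\xi_\beta}$ iterations. For algorithms with deletion, they conclude that the true model is covered at least once.

More is known when there is no penalized step. Order $t$ iterations suffice for orthogonal matching pursuit (Zhang, 2011; Somani et al., 2018) and for a related procedure in continuous-time regression (Zhu, 2026). With $a$ predictors added at a time and a small restricted isometry constant, Xu (2015) and Wang et al. (2016) obtained $\max\{t,8t/a\}$ iterations for noiseless recovery. Xu also obtained $O(\log t)$ iterations for coefficients of comparable size and $a$ proportional to $t$.

Separately, concave penalization is known to select the true model at signal strength $\sigma\sqrt{\log p/n}$ (Zhang, 2010; Zhang, 2013; Wang et al., 2014; Zhao et al., 2018). Those algorithms admit new predictors according to the penalized objective. Van-ISIS instead screens with an unpenalized residual and selects with a penalized one, so their analyses do not apply. We show that this mismatch can stop Van-ISIS permanently at a wrong model.

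Our main result, Theorem 3, overcomes the mismatch without changing the screening rule. When the two residuals are close, screening finds useful predictors. When they are far apart, halving the tuning parameter allows a large decrease of the objective. Repeated halving with periodic resets therefore makes steady progress, while the tuning parameter stays above the noise level. For Gaussian predictors, we obtain exact and permanent recovery in $O(\log n)$ iterations whenever
$$\xi_p+\max\{\xi_t,2\xi_\beta\}<1 .$$
To our knowledge, this is the first guarantee for Van-ISIS at the minimax signal strength.

Section 2 describes the algorithms and Section 3 states the results. Section 4 proves the theorems from preliminary results that are verified in the Appendix. Section 5 discusses limitations.

## 2. Background

### 2.1 Models and notation

We observe $Y=X\beta+\epsilon$, where $X=[X_1,\dots,X_p]\in\mathbb R^{n\times p}$. A generic observation is written $(x,y)$. The true model is $\mathcal T=\{j:\beta_j\ne0\}$, with $t=|\mathcal T|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$.

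For an index set $\mathcal S$, $H_{\mathcal S}$ is the projection onto the column space of $X_{\mathcal S}$, and $M_{\mathcal S}=I_n-H_{\mathcal S}$. The norm $\|\cdot\|$ is Euclidean.

For $h>0$, the *depth* $D_h(\beta)$ is the largest $N$ for which there are sets $\mathcal T\supseteq\mathcal U_1\supset\dots\supset\mathcal U_N\neq\emptyset$ with
$$\|\beta_{\mathcal U_{l+1}}\|^2\le e^{-1/h}\|\beta_{\mathcal U_l}\|^2,\qquad 1\le l<N .$$
It is nondecreasing in $h$, and for every integer $r\geq 1$,
$$D_h(\beta)\le\min\{t,\ 1+2h\log(\|\beta\|/\beta_{\min})\},\qquad D_{rh}(\beta)\le rD_h(\beta).\tag{1}$$
The second inequality follows by keeping every $r$-th set of a chain.

### 2.2 Iterative screening algorithms

The LASSO penalty is $p_\lambda(v)=\lambda v$. The SCAD penalty with parameter $\gamma>2$ is given by $p_\lambda(0)=0$ and
$$p'_\lambda(v)=\min\{\lambda,\ (\gamma\lambda-v)_+/(\gamma-1)\},\qquad v\ge0 .$$
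Put
$$Q_\lambda(\theta)=n^{-1}\|Y-X\theta\|^2+\sum_jp_\lambda(|\theta_j|),\qquad g(\theta)=n^{-1}X^\top(Y-X\theta).$$
We call $\theta$ *stationary on* $\mathcal W$ if it is supported in $\mathcal W$ and
$$2g_j(\theta)=\mathrm{sgn}(\theta_j)p'_\lambda(|\theta_j|)\ \text{ if }\theta_j\ne0,\qquad 2|g_j(\theta)|\le\lambda\ \text{ for all }j\in\mathcal W.\tag{2}$$

We follow the classification of ZJL. Start from $\mathcal S_0=\emptyset$. Given $\mathcal S_k$, the candidate set $\mathcal A_{k+1}$ consists of the $a_{k+1}$ best indices $i\notin\mathcal S_k$ under one of three Screening Criteria.

1. Largest $|X_i^\top M_{\mathcal S_k}Y|$.
2. Smallest $\|M_{\mathcal S_k\cup\{i\}}Y\|$.
3. Largest absolute coefficient of $X_i$ in the least squares fit of $Y$ on $X_{\mathcal S_k\cup\{i\}}$.

The next model is given by one of three Selection Criteria.

1. $\mathcal S_{k+1}=\mathcal S_k\cup\mathcal A_{k+1}$.
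2. $\mathcal S_{k+1}=\mathcal S_k\cup\mathrm{supp}(\theta)$, where $\theta$ is stationary on $\mathcal A_{k+1}$ with $Y$ replaced by $M_{\mathcal S_k}Y$.
3. $\mathcal S_{k+1}=\mathrm{supp}(\theta^{k+1})$, where $\theta^{k+1}$ is stationary on $\mathcal S_k\cup\mathcal A_{k+1}$.

ISIS, Van-ISIS and Van-ISIS-R use the screening–selection pairs (1,2), (2,3) and (3,3), respectively.

ZJL take global minimizers in the selection step, and these are stationary. For Theorem 3 and Corollary 1 we also require, with $\theta^0=0$ and $\lambda$ the tuning parameter of iteration $k+1$, that
$$Q_\lambda(\theta^{k+1})\le n^{-1}\|Y-X\theta\|^2+\sum_j\big\{p_\lambda(|\theta^k_j|)+p'_\lambda(|\theta^k_j|)(|\theta_j|-|\theta^k_j|)\big\}\tag{3}$$
for every $\theta$ supported in $\mathcal S_k\cup\mathcal A_{k+1}$. Thus the new fit must be as good as one step of the local linear approximation of Zou and Li (2008), started from the previous fit. Global minimizers satisfy (3) because $p_\lambda$ is concave.

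## 3. Sure screening properties of iterative algorithms

### 3.1 Technical assumptions

Let $\kappa$ be the number of iterations under consideration, and let $a=\min_{k\le\kappa}a_k$.

**(A1)** The integer $s$ satisfies $t+\sum_{k\le\kappa}a_k\le s\le p$.

**(A2)** There are $0<\tau_{\min}<\tau_{\max}$ such that, with probability at least $1-\pi_n$, the eigenvalues of $X_{\mathcal S}^\top X_{\mathcal S}/n$ lie in $[\tau_{\min},\tau_{\max}]$ for all $|\mathcal S|\le s$.

**(A3)** The errors are independent of each other and of $X$, and $E\exp(v\epsilon_i)\le\exp(\sigma^2v^2/2)$ for all real $v$.

**(A4)** $n\tau_{\min}\beta_{\min}^2\ge256\,\sigma^2s\log(5ep/s)$.

The hypotheses of ZJL imply (A1)–(A4) for large $n$. We impose no condition on the variance of the response, and our main theorem does not use (A4).

If $x\sim N(0,\Sigma)$ with the eigenvalues of $\Sigma$ in $[2\tau_{\min},\tau_{\max}/2]$, then (A2) holds with $\pi_n=2e^{-cn}$ once $n\ge Cs\log(ep/s)$. This follows from Vershynin (2010, Corollary 5.35) and a union bound.

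Write $K=\tau_{\max}/\tau_{\min}$ and $\tau_0=\min\{1,\tau_{\min}\}$. Set $\omega=1$, $\sqrt K$ or $K$ under Screening Criterion 1, 2 or 3, respectively.

### 3.2 Main theorems

We begin with the algorithms exactly as ZJL define them.

**Theorem 1.** *Assume (A1)–(A4) and apply Selection Criterion 1. If*
$$\kappa>48\,\omega^2Kt/a+D_{9\sqrt K}(\beta),$$
*then*
$$P(\mathcal T\subset\mathcal S_\kappa)\ge1-\pi_n-\exp\{-n\tau_{\min}\beta_{\min}^2/(256\sigma^2)\}.\tag{4}$$

**Theorem 2.** *Assume (A1)–(A4), and use LASSO or SCAD with a constant tuning parameter $\lambda$. Apply either Selection Criterion 2 with $\lambda\le\tau_{\min}\beta_{\min}/(2\omega)$, or Selection Criterion 3 with $\lambda\le\tau_{\min}\beta_{\min}/(\omega\sqrt{Ks})$. Then (4) holds whenever*
$$\kappa>104\,\omega^2Kt/a+210\,KD_1(\beta).$$

**Remark 1.** For fixed $K$, both iteration bounds are $O(t/a+D_1(\beta))$. They are always $O(t)$, and in the setting of ZJL they are $O(\log n)$ when $a\ge t$.

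For Selection Criterion 3, Theorem 2 covers the final model. It also enlarges the allowed $\lambda$ from order $\beta_{\min}^2/\sqrt{s\,\mathrm{var}(y)}$ to order $\beta_{\min}/\sqrt s$.

Assumption (A4) still carries a factor $s$. Our main theorem removes it. Define
$$\eta=\frac{\tau_0}{500\,\omega^2K^2},\qquad c_0=\min\Big\{\frac1{4\gamma},\frac{\tau_{\min}\eta}8\Big\},$$
and fix any integer $J\ge\eta^{-1}\log(576K/\tau_0)$.

**Theorem 3.** *Apply any screening criterion with $a_k=a\ge t$, and Selection Criterion 3 with SCAD fits satisfying (3). Let the tuning parameters run periodically through*
$$2^J\lambda_*,\ 2^{J-1}\lambda_*,\ \dots,\ \lambda_*,\qquad\text{where }0<2^J\lambda_*\le c_0\beta_{\min}.$$
*Assume (A1)–(A3) with $\kappa=(J+1)D_1(\beta)$. Then*
$$P(\mathcal S_k=\mathcal T\text{ for all }k\ge\kappa)\ge1-\pi_n-2p\exp\Big(-\frac{n\tau_0^2\lambda_*^2}{32\,\tau_{\max}\sigma^2}\Big).$$
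*With the same probability bound, $\theta^k$ also equals the least squares estimator on $\mathcal T$ for all $k\geq\kappa$.*

**Remark 2.** Take the smallest $J$ and $\lambda_*=8\tau_0^{-1}\sigma\sqrt{\tau_{\max}\log p/n}$. The failure probability is then at most $\pi_n+2/p$ whenever
$$\beta_{\min}\ge C\sigma\sqrt{\log p/n},$$
where $C$ depends only on $\tau_{\min}$, $\tau_{\max}$ and $\gamma$.

In the Gaussian setting of ZJL, take instead $a\asymp n^{\xi_t}$ and $\lambda_*\asymp n^{-\xi_\beta}$. Then $\kappa=O(\log n)$ and $s=O(n^{\xi_t}\log n)$. If $\xi_p+\max\{\xi_t,2\xi_\beta\}<1$, the failure probability is $O(\exp(-cn^{1-2\xi_\beta}))$, whatever the value of $\xi_y$.

**Remark 3.** This signal strength is necessary even for screening, by the standard Fano argument. Let $x\sim N(0,I_p)$, let the errors be $N(0,\sigma^2)$, and consider any rule that retains at most $d<p$ predictors. Under $\beta=0$, some index $j$ is retained with probability at most $d/p$.

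Setting $\beta_j=b$ gives a law at Kullback–Leibler divergence $nb^2/(2\sigma^2)$ from this null law. Hence $j$ is then retained with probability at most
$$\{nb^2/(2\sigma^2)+\log2\}/\log(p/d).$$
For $d\le\sqrt p$, sure screening therefore requires $nb^2\gtrsim\sigma^2\log p$.

The constant $C$ in Remark 2 is very large. It becomes moderate if one screens with the penalized residual, an alternative mentioned by Fan et al. (2009).

**Corollary 1.** *In Theorem 3, rank the candidates by $|g_i(\theta^k)|$ instead, and replace the periodic sequence by a constant tuning parameter*
$$\lambda_*\le\beta_{\min}\min\{1/(4\gamma),\tau_{\min}/8\}.$$
*The conclusions remain valid, with $\eta=\tau_0/(12K)$ in the definition of $J$.*

Finally, we give lower bounds. In the next theorem, $x\sim N(0,\Sigma)$, the errors are $N(0,\sigma^2)$ and $a_k=a$. Each conclusion holds with probability tending to one as $n\to\infty$ with everything else fixed.

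**Theorem 4.**

*(a) For any $0<\tau_{\min}<\tau_{\max}$, any $\beta_{\mathcal T}$ and any $a$, there are $p$ and $\Sigma$, with eigenvalues in $(\tau_{\min},\tau_{\max})$, such that $\mathcal T\not\subset\mathcal S_k$ for all $k<D_{(\sqrt K-1)/4}(\beta)$. This holds for all nine algorithms and all sequences of tuning parameters.*

*(b) Under Screening Criterion 1, the same statement holds for all $k<Kt/(11a)$.*

*(c) There is an absolute constant $C_0$ with the following property. For either penalty, any $\lambda\in(0,1]$ and any $a\ge C_0/\lambda^2$, there are $p$ and $\Sigma$, with eigenvalues in $[1,C_0]$, such that for $\beta=(1,1,0,\dots,0)^\top$, Selection Criterion 3 with constant tuning parameter $\lambda$ never selects a relevant predictor. This holds under all three screening criteria.*

**Remark 4.** By (a) and (1), for fixed eigenvalue bounds, the iteration count in Theorem 3 has the optimal worst-case order for every $\beta$.

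Under Screening Criterion 1 with $K\ge4$, parts (a) and (b) show that Theorem 1 is sharp up to an absolute constant, including its dependence on $K$.

Part (c) shows that the periodic sequence in Theorem 3 cannot be replaced by a constant one. Since $s\asymp a$ in that example, it also shows that the order $\beta_{\min}/\sqrt s$ in Theorem 2 cannot be increased in general.

## 4. Technical details

Except in the proof of Theorem 4, we divide $X$, $Y$ and $\epsilon$ by $\sqrt n$ and keep the same symbols. The factors $n^{-1}$ in $Q_\lambda$, $g$ and (3) then disappear. We abbreviate $\mu=\tau_{\min}$ and $L=\tau_{\max}$, and we work on the event in (A2).

### 4.1 Preliminary results

The first result is essentially due to ZJL.

**Proposition 1.** *Let $|\mathcal S|<s$ and $u=X^\top M_{\mathcal S}Y$, and let $\mathcal A$ be the candidate set obtained from $\mathcal S$. Then $|u_j|\le\omega|u_i|$ for all $i\in\mathcal A$ and $j\notin\mathcal S\cup\mathcal A$.*

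For Theorems 1 and 2, the noise is controlled by the event
$$\mathcal E_\epsilon=\Big\{\max_{|\mathcal W|\le s}\|H_{\mathcal W}\epsilon\|\le\sqrt\mu\,\beta_{\min}/4\Big\}.$$

**Proposition 2.** *Suppose that $\mathcal E_\epsilon$ holds, $|\mathcal S\cup\mathcal T|\le s$ and $\mathcal U=\mathcal T\setminus\mathcal S\ne\emptyset$. Put $u=X^\top M_{\mathcal S}Y$, $F(\mathcal S)=\|M_{\mathcal S}Y\|^2-\|\epsilon\|^2$ and $G(\mathcal S)=u_{\mathcal U}^\top\beta_{\mathcal U}$. Then*
$$F(\mathcal S)\ge\tfrac12\mu\|\beta_{\mathcal U}\|^2,\qquad G(\mathcal S)\ge\tfrac56F(\mathcal S),\qquad G(\mathcal S)\ge\tfrac34\mu\beta_{\min}\|\beta_{\mathcal U}\|_1 .$$

The next result converts progress per iteration into an iteration count.

**Proposition 3.** *(a) If nonempty sets $\mathcal V_1,\dots,\mathcal V_N\subset\mathcal T$ satisfy $\|\beta_{\mathcal V_{l+1}}\|^2\le\|\beta_{\mathcal V_l}\|^2/4$, then $N\le D_1(\beta)$.*

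*(b) Let $\Lambda,\alpha>0$ and $\rho_0\ge\dots\ge\rho_\kappa>0$. For $0\le k<\kappa$, suppose that $\mathcal C_k\subset\mathcal U_k\subset\mathcal T$, $\|\beta_{\mathcal U_k}\|^2\le\rho_k$ and*
$$\rho_k^2\le\Lambda(\rho_k-\rho_{k+1})\max\{\|\beta_{\mathcal C_k}\|^2,\ \|\beta_{\mathcal U_k}\|_1^2/\alpha\}.\tag{5}$$
*Then $\kappa\le4\Lambda t/\alpha+(8\Lambda+2)D_1(\beta)$.*

*(c) If in addition $\mathcal U_{k+1}=\mathcal U_k\setminus\mathcal C_k$ throughout, then $\kappa\le4\Lambda t/\alpha+D_{2\sqrt\Lambda+2}(\beta)$.*

For Theorem 3, let $\beta^o\in\mathbb R^p$ be the least squares estimator supported on $\mathcal T$. Define $R_\lambda(\theta)=Q_\lambda(\theta)-Q_\lambda(\beta^o)$ and
$$\mathcal E_o=\{\|g(\beta^o)\|_\infty\le\tau_0\lambda_*/4,\ \ \|\beta^o-\beta\|_\infty\le\beta_{\min}/2\}.$$
Comparing a stationary point with $\beta^o$ is a standard device in the work on concave penalties cited in Section 1. We need a version that allows relevant predictors to be absent from the working set.

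**Proposition 4.** *Use SCAD with $\lambda_*\le\lambda\le\beta_{\min}\min\{1/(4\gamma),\mu/8\}$, and suppose that $\mathcal E_o$ holds. Let $\theta$ be stationary on $\mathcal W$, where $|\mathcal W\cup\mathcal T|\le s$. Put $\mathcal V=\mathcal T\setminus\mathcal W$ and $\Gamma=g(\theta)_{\mathcal V}^\top\beta^o_{\mathcal V}$. Then*
$$\tfrac34\mu\|\theta-\beta^o\|^2\le\Gamma\le\tfrac43L\|\beta^o_{\mathcal V}\|^2,\tag{6}$$
$$\tfrac12\mu\|\theta-\beta^o\|^2\le R_\lambda(\theta)\le6\Gamma/\tau_0,\tag{7}$$
$$R_{\lambda/2}(\theta)\le\{1+8\lambda/(\mu\beta_{\min})\}R_\lambda(\theta).\tag{8}$$
*In particular, $\mathcal T\subset\mathcal W$ implies $\theta=\beta^o$.*

### 4.2 Proof of main theorems

**Proof of Theorem 1.** The unit sphere of an $s$-dimensional space has a $1/2$-net with at most $5^s$ points (Vershynin, 2010, Lemma 5.2). Condition on $X$ and take a union bound over these nets for all $|\mathcal W|=s$. By (A3) and (A4),
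$$P(\mathcal E_\epsilon^c)\le\Big(\frac{5ep}s\Big)^s\exp\Big(-\frac{n\mu\beta_{\min}^2}{128\sigma^2}\Big)\le\exp\Big(-\frac{n\mu\beta_{\min}^2}{256\sigma^2}\Big).$$

Suppose that $\mathcal E_\epsilon$ holds and $\mathcal T\not\subset\mathcal S_\kappa$. Then $\mathcal U_k=\mathcal T\setminus\mathcal S_k$ is nonempty for all $k\le\kappa$. Define
$$\rho_k=2F(\mathcal S_k)/\mu,\qquad\delta_k=F(\mathcal S_k)-F(\mathcal S_{k+1}),\qquad\mathcal C_k=\mathcal U_k\cap\mathcal A_{k+1}.$$
Let $m_k$ be the maximum in (5) with $\alpha=a/\omega^2$. Proposition 2 gives
$$\|\beta_{\mathcal U_k}\|^2\le\rho_k\le12G(\mathcal S_k)/(5\mu).$$
Since $\delta_k=\mu(\rho_k-\rho_{k+1})/2$, for any $c>0$,
$$G(\mathcal S_k)^2\le cL\delta_km_k\quad\text{implies (5) with }\Lambda=72cK/25.\tag{9}$$

Fix $k$, and write $\mathcal A=\mathcal A_{k+1}$ and $u=X^\top M_{\mathcal S_k}Y$. Regressing the residual on $X_{\mathcal A}$ shows that
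$$\|M_{\mathcal S_k}Y\|^2-\|M_{\mathcal S_k\cup\mathcal A}Y\|^2\ge\|H_{\mathcal A}M_{\mathcal S_k}Y\|^2\ge\|u_{\mathcal A}\|^2/L.\tag{10}$$
By Proposition 1, $|u_j|\le\omega\|u_{\mathcal A}\|/\sqrt a$ on $\mathcal U_k\setminus\mathcal A$. Hence
$$G(\mathcal S_k)\le\|u_{\mathcal A}\|\big(\|\beta_{\mathcal C_k}\|+\omega\|\beta_{\mathcal U_k}\|_1/\sqrt a\big)\le2\|u_{\mathcal A}\|\sqrt{m_k}.\tag{11}$$

Thus (9) applies with $c=4$, and (5) holds with $\Lambda=12K$. Since $2\sqrt{12K}+2\le9\sqrt K$, Proposition 3(c) contradicts the assumption on $\kappa$. ∎

**Proof of Theorem 2.** We keep the preceding notation and work on $\mathcal E_\epsilon$. We first show that (9) applies with $c=9$ whenever $\mathcal U_k\ne\emptyset$.

*Selection Criterion 2.* Let $r=M_{\mathcal S_k}Y$, let $\theta$ be the fit on $\mathcal A$, and put $q=X_{\mathcal A}^\top X\theta$. By (2), $(r-X\theta)^\top X\theta\ge0$ and $\|u_{\mathcal A}-q\|_\infty\le\lambda/2$. Therefore
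$$\delta_k\ge\|r\|^2-\|r-X\theta\|^2\ge\|X\theta\|^2\ge\|q\|^2/L.$$
Moreover, $|u_j|\le|q_j|+\lambda/2$ on $\mathcal A$, and $|u_j|\le\omega(\|q\|/\sqrt a+\lambda/2)$ on $\mathcal U_k\setminus\mathcal A$. It follows that
$$G(\mathcal S_k)\le2\|q\|\sqrt{m_k}+\omega\lambda\|\beta_{\mathcal U_k}\|_1/2 .$$
By Proposition 2 and the bound on $\lambda$, the last term is at most $G(\mathcal S_k)/3$. Hence $G(\mathcal S_k)^2\le9L\delta_km_k$.

*Selection Criterion 3.* Let $\mathcal W=\mathcal S_k\cup\mathcal A$ and $\theta=\theta^{k+1}$. By (2),
$$\|H_{\mathcal W}(Y-X\theta)\|^2\le\frac{s\lambda^2}{4\mu}\le\frac{\mu^2\beta_{\min}^2}{4\omega^2L}.\tag{12}$$
Propositions 1 and 2 give
$$\|u_{\mathcal A}\|\ge\|u_{\mathcal U_k}\|_\infty/\omega\ge3\mu\beta_{\min}/(4\omega),$$
so (12) is at most $4\|u_{\mathcal A}\|^2/(9L)$. Also,
$$\|M_{\mathcal S_{k+1}}Y\|^2\le\|Y-X\theta\|^2=\|M_{\mathcal W}Y\|^2+\|H_{\mathcal W}(Y-X\theta)\|^2 .$$
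With (10), this yields $\delta_k\ge5\|u_{\mathcal A}\|^2/(9L)$. Then (11) gives $G(\mathcal S_k)^2\le9L\delta_km_k$.

*Persistence.* Under Selection Criterion 3, suppose that $\mathcal T\subset\mathcal S_k$ for some $k<\kappa$. Then
$$X(\theta-\beta)=H_{\mathcal W}\epsilon-H_{\mathcal W}(Y-X\theta).$$
Inequality (12) still holds, and with $\mathcal E_\epsilon$ it gives $\|\theta-\beta\|\le3\beta_{\min}/4$. Hence $\mathcal T\subset\mathcal S_{k+1}$. Under Selection Criterion 2, persistence is automatic.

Consequently, if $\mathcal T\not\subset\mathcal S_\kappa$, then every $\mathcal U_k$ with $k\le\kappa$ is nonempty and (5) holds with $\Lambda=26K$. Proposition 3(b) contradicts the assumption on $\kappa$. ∎

**Proof of Theorem 3.** Given $X$, each $g_j(\beta^o)$ with $j\notin\mathcal T$ is sub-Gaussian with variance proxy $\sigma^2L/n$, and $g(\beta^o)_{\mathcal T}=0$. Each $\beta^o_j-\beta_j$ with $j\in\mathcal T$ has variance proxy $\sigma^2/(n\mu)$. Since $\lambda_*\le\mu\beta_{\min}$, a union bound over these $p$ variables shows that $\mathcal E_o$ fails with probability at most
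$$2p\exp\{-n\tau_0^2\lambda_*^2/(32L\sigma^2)\}.$$
We now work on $\mathcal E_o$, where $|\beta_j|/2\le|\beta^o_j|\le3|\beta_j|/2$. Proposition 4 applies to every tuning parameter in the sequence.

Consider two consecutive fits $\theta$ and $\theta'$ in the same period, within the first $\kappa$ iterations. Their tuning parameters are $\lambda$ and $\lambda/2$. We claim that
$$R_{\lambda/2}(\theta')\le(1-\eta)R_\lambda(\theta).\tag{13}$$
Write $\mathcal S=\mathrm{supp}(\theta)$, $\mathcal U=\mathcal T\setminus\mathcal S$, $g=g(\theta)$ and $u=X^\top M_{\mathcal S}Y$, and let $\mathcal A$ be the candidate set. If $\mathcal U=\emptyset$, then $\theta=\theta'=\beta^o$ and (13) is trivial. Assume $\mathcal U\ne\emptyset$.

*Step 1: the missing predictors have a large gradient.* The vector $\theta$ is stationary on $\mathcal S$. Apply Proposition 4 with $\mathcal W=\mathcal S$, noting that $\Gamma\le\|g_{\mathcal U}\|\|\beta^o_{\mathcal U}\|$ and $\|\theta-\beta^o\|\ge\|\beta^o_{\mathcal U}\|$. We obtain
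$$\|g_{\mathcal U}\|\ge\tfrac34\mu\|\beta^o_{\mathcal U}\|,\qquad\|g_{\mathcal U}\|^2\ge\tfrac34\mu\Gamma\ge\mu\tau_0R_\lambda(\theta)/8.\tag{14}$$

*Step 2: a descent direction after halving.* Define
$$d_j=\{|g_j|-\tfrac12p'_{\lambda/2}(|\theta_j|)\}_+\quad\text{for }j\in\mathcal S\cup\mathcal A,$$
and $d_j=0$ elsewhere. Let $v_j=\mathrm{sgn}(g_j)d_j/L$. Evaluating the right side of (3) at $\theta+v$ gives
$$\begin{aligned}Q_{\lambda/2}(\theta')&\le Q_{\lambda/2}(\theta)-\sum_j\{2|g_j|-p'_{\lambda/2}(|\theta_j|)\}|v_j|+L\|v\|^2\\&=Q_{\lambda/2}(\theta)-\|d\|^2/L.\end{aligned}\tag{15}$$
For SCAD, $p'_{\lambda/2}(w)=p'_\lambda(2w)/2\le p'_\lambda(w)/2$ for all $w\geq0$. Together with (2), this implies
$$|g_j|\le2d_j\ \text{ on }\mathcal S,\qquad|g_j|\le d_j+\lambda/4\ \text{ on }\mathcal A.\tag{16}$$

*Step 3: the same direction controls the mismatch.* We have $g-u=X^\top H_{\mathcal S}(Y-X\theta)$ and $\|H_{\mathcal S}(Y-X\theta)\|\le\|g_{\mathcal S}\|/\sqrt\mu$. By (16),
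$$\|(g-u)_{\mathcal I}\|\le2\sqrt K\|d\|\qquad\text{whenever }|\mathcal I|\le s.\tag{17}$$

Since $|\mathcal A|\ge t\ge|\mathcal U|$, the elements of $\mathcal U\setminus\mathcal A$ can be matched with distinct elements of $\mathcal A\setminus\mathcal U$. Proposition 1 therefore provides $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|=|\mathcal U|$ and $\|u_{\mathcal U}\|\le\omega\|u_{\mathcal A'}\|$. Apply (17) to $\mathcal U$ and to $\mathcal A'$, and then use (16):
$$\begin{aligned}\|g_{\mathcal U}\|&\le2\sqrt K\|d\|+\omega\big(2\sqrt K\|d\|+\|d\|+\lambda\sqrt{|\mathcal U|}/4\big)\\&\le5\omega\sqrt K\|d\|+\omega\lambda\sqrt{|\mathcal U|}/4 .\end{aligned}$$

Now $\sqrt{|\mathcal U|}\le2\|\beta^o_{\mathcal U}\|/\beta_{\min}$ and $\omega\lambda\le\mu\beta_{\min}/8$. By (14), the last term is at most $\mu\|\beta^o_{\mathcal U}\|/16\le\|g_{\mathcal U}\|/12$. Hence $\|g_{\mathcal U}\|^2\le30\omega^2K\|d\|^2$, and (14) gives
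$$\frac{\|d\|^2}L\ge\frac{\tau_0R_\lambda(\theta)}{240\,\omega^2K^2}\ge2\eta R_\lambda(\theta).$$
By (8) and the choice of $c_0$, $R_{\lambda/2}(\theta)\le(1+\eta)R_\lambda(\theta)$. Substituting these two bounds into (15) proves (13).

*Step 4: one full period.* Let $\mathcal U$ and $\mathcal U'$ be the sets of missing relevant predictors before and after a period. The first fit of the period is stationary on a set containing $\mathcal T\setminus\mathcal U$. By (6) and (7), its value of $R_{2^J\lambda_*}$ is at most $8L\|\beta^o_{\mathcal U}\|^2/\tau_0$.

Apply (13) $J$ times, and then the lower bound in (7). This gives
$$\|\beta_{\mathcal U'}\|^2\le4\|\beta^o_{\mathcal U'}\|^2\le\frac{64K}{\tau_0}e^{-\eta J}\|\beta^o_{\mathcal U}\|^2\le\frac{144K}{\tau_0}e^{-\eta J}\|\beta_{\mathcal U}\|^2\le\frac14\|\beta_{\mathcal U}\|^2.\tag{18}$$

If a relevant predictor were missing after $D_1(\beta)$ periods, (18) would produce $D_1(\beta)+1$ nonempty sets, contradicting Proposition 3(a). Thus $\mathcal T\subset\mathcal S_\kappa$. Proposition 4 then gives $\theta^\kappa=\beta^o$ and $\mathcal S_\kappa=\mathcal T$.

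Finally, if $\mathcal S_k=\mathcal T$, the next working set contains $\mathcal T$ and has size $t+a\le s$. Proposition 4 gives $\theta^{k+1}=\beta^o$, and induction completes the proof. ∎

**Proof of Corollary 1.** Step 1 above is unchanged. In Step 2, use $p_{\lambda_*}$ in place of $p_{\lambda/2}$. Then $R_{\lambda_*}$ decreases by at least $\|d\|^2/L$, and $|g_j|\le d_j+\lambda_*/2$ on $\mathcal A$.

The matching in Step 3 now applies directly to $g$, so
$$\|g_{\mathcal U}\|\le\|d\|+\lambda_*\sqrt{|\mathcal U|}/2\le\|d\|+\|g_{\mathcal U}\|/6 .$$
By (14), $\|d\|^2/L\ge\tau_0R_{\lambda_*}(\theta)/(12K)$. Each iteration therefore contracts $R_{\lambda_*}$ by the factor $1-\eta$, and Step 4 applies to blocks of $J+1$ iterations. ∎

**Proof of Theorem 4.** Call $x^\top\beta$ the *signal*. For each $\mathcal S$, the quantity $X_j^\top M_{\mathcal S}Y/n$ converges in probability to the covariance between $x_j$ and the residual from the population regression of the signal on $x_{\mathcal S}$. We call the absolute value of this limit the *score* of $j$. There are finitely many sets $\mathcal S$, so strict population rankings hold simultaneously in the sample with probability tending to one.

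A *filler* is an irrelevant predictor equal to $\zeta x^\top\beta$ plus an independent normal variable, where $\zeta>0$ is small. If $\mathcal T\not\subset\mathcal S$, every filler outside $\mathcal S$ has a positive score, namely $\zeta$ times the residual variance of the signal. It therefore outranks every predictor of score zero, under all three criteria.

*(a)* We adapt the tridiagonal construction used in lower bounds for first-order methods (Nesterov, 2004). Let $h=(\sqrt K-1)/4$, and take a chain $\mathcal U_1\supset\dots\supset\mathcal U_N$ with $N=D_h(\beta)$. We may assume $\mathcal U_1=\mathcal T$. Put $\mathcal U_{N+1}=\emptyset$, $\mathcal C_l=\mathcal U_l\setminus\mathcal U_{l+1}$ and $E_l=\|\beta_{\mathcal U_l}\|^2$.

For $\theta\in\mathbb R^{\mathcal T}$, write $\theta_{\mathcal C_l}=b_l\beta_{\mathcal C_l}+\theta_l^\perp$ with $\theta_l^\perp$ orthogonal to $\beta_{\mathcal C_l}$. Set $b_0=0$ and $v_l=\sqrt{E_l}(b_l-b_{l-1})$. Define a symmetric matrix $\Sigma_0$ by
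$$\theta^\top\Sigma_0\theta=\|v\|^2+\sum_l\|\theta_l^\perp\|^2 .$$
Note that $\|\theta\|^2=B+\sum_l\|\theta_l^\perp\|^2$, where $B=\sum_l(E_l-E_{l+1})b_l^2$.

Let $q=e^{-1/(2h)}$ and $\chi=(1+q)/(1-q)$, so that $\chi<1+4h=\sqrt K$. From $E_{l+1}\le q^2E_l$ we get
$$\|v\|^2\le(1+q)^2\sum_lE_lb_l^2\le\chi B,$$
$$B=\sum_{i,j}v_iv_j\frac{E_{\max(i,j)}}{\sqrt{E_iE_j}}\le\sum_{i,j}q^{|i-j|}|v_i||v_j|\le\chi\|v\|^2 .$$
The eigenvalues of $\Sigma_0$ thus lie in $[1/\chi,\chi]$.

Let $x_{\mathcal T}\sim N(0,\Sigma_0)$, and add $Na$ fillers whose independent parts have unit variance. For small $\zeta$, the condition number is below $K$. Multiplying the covariance matrix by a scalar puts its spectrum in $(\tau_{\min},\tau_{\max})$.

The matrix $\Sigma_0$ is block tridiagonal. Also, $\theta^\top\Sigma_0\beta_{\mathcal T}=E_1b_1$, so $\Sigma_0\beta_{\mathcal T}$ is supported on $\mathcal C_1$.

Suppose that $k<N$ and $\mathcal S_k\cap\mathcal T\subset\mathcal C_1\cup\dots\cup\mathcal C_k$. A predictor in $\mathcal C_l$ with $l\ge k+2$ is uncorrelated with the signal and with $x_{\mathcal S_k}$, so its score is zero. At least $a$ fillers remain available, so it is not a candidate. By induction, $\mathcal S_k$ misses $\mathcal C_N$ for all $k<N$.

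*(b)* We use decoy predictors, in the spirit of Foster et al. (2015) and Somani et al. (2018). Let $m=\lfloor K/11\rfloor$. If $m=0$, the claim follows from $|\mathcal S_k|\le ka$.

Otherwise, take independent standard normal variables $z_{j0},\dots,z_{jm}$ for each $j\in\mathcal T$. Let $z_{j1},\dots,z_{jm}$ be irrelevant predictors, called the decoys of $j$, and set
$$x_j=\frac1{2m}\sum_{i=1}^mz_{ji}+\frac{z_{j0}}{\sqrt{5m}} .$$
Add independent standard normal predictors if needed to fill the candidate sets.

The eigenvalues of each block are 1 and those of
$$\begin{pmatrix}1&1/(2\sqrt m)\\ 1/(2\sqrt m)&9/(20m)\end{pmatrix}.$$
This matrix has determinant $1/(5m)$ and trace at most $1.45$, and its eigenvalues lie on either side of 1. The condition number is therefore at most $1.45^2\cdot5m<K$, and we rescale as in (a).

Suppose $j\notin\mathcal S$. Before rescaling, each of its decoys outside $\mathcal S$ has score $|\beta_j|/(2m)$, whereas $j$ has score at most $9|\beta_j|/(20m)$. So $j$ cannot become a candidate before all its decoys have. Thus $\mathcal T\subset\mathcal S_k$ forces $ka\ge(m+1)t>Kt/11$.

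*(c)* Let $c\ge2$ be an absolute constant, to be chosen below. Set
$$\ell=\frac{\lambda}{2c^2},\qquad N=\lceil\ell^{-2}\rceil,\qquad v=\ell\sqrt N\in[1,2],\qquad w=\frac{p'_\lambda(1)}{2c^2}\in[0,\tfrac12].$$
Take independent standard normal variables $z_0,\dots,z_N,z',z''$, and put
$$\bar z=N^{-1/2}\sum_{i=1}^Nz_i,\qquad r=wz_0+v\bar z+z',\qquad f=r+z_0+v\bar z .$$
The relevant predictors are
$$x_2=c\Big[\frac{E(fr)}{v(1-w)}\{(1+w)\bar z-2vz_0\}+z''\Big],\qquad x_1=cf-x_2 .$$
The signal is $cf$, and direct computation gives
$$E(x_2f)=E(x_2z')=E(x_1r)=0.\tag{19}$$
The irrelevant predictors are $cz_0,\dots,cz_N$, indexed by a set $\mathcal D$, and at least $a$ fillers whose independent parts have variance $c^2$.

When $\zeta=0$, the matrix $\Sigma/c^2$ is orthogonally similar to the direct sum of an identity matrix and the covariance matrix of $(z_0,\bar z,x_1/c,x_2/c)$. The latter is nonsingular and depends continuously on $(v,w)$ in a fixed compact set. We can therefore choose absolute constants $c$ and $C_0$ such that, for small $\zeta$, the spectrum of $\Sigma$ lies in $[1,C_0]$. Enlarging $C_0$ ensures $a\ge N+2$.

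At $\mathcal S=\emptyset$, the indices in $\mathcal D\cup\{1\}$ outrank the fillers for small $\zeta$, and index 2 has score zero by (19). At $\mathcal S=\mathcal D$, the residual of the signal is $cz'$, so index 2 again has score zero. In both cases the next working set $\mathcal W$ contains $\mathcal D$ and omits 2.

Let $\theta^*$ have coefficient 1 on $cz_0$, coefficient $\ell$ on each of $cz_1,\dots,cz_N$, and zeros elsewhere. The signal minus $x^\top\theta^*$ equals $cr$. The population value of $2g_j(\theta^*)$ is therefore:

- $p'_\lambda(1)$ for $cz_0$;
- $\lambda=p'_\lambda(\ell)$ for each of $cz_1,\dots,cz_N$;
- zero for $x_1$, by (19);
- $O(\zeta)$ for the fillers.

For small $\zeta$, $\theta^*$ is thus stationary on each such $\mathcal W$ in the population, with strict inequality in (2) outside $\mathcal D$.

The function $b\mapsto p_\lambda(|b|)+b^2/2$ is convex, and $\Sigma\succeq I$. So the population objective is strongly convex, and so is the sample objective with probability tending to one. The unique sample stationary point on $\mathcal W$ converges to $\theta^*$, and the strict inequalities force its support to equal $\mathcal D$. There are finitely many $\mathcal W$, so with probability tending to one, $\mathcal S_k=\mathcal D$ for all $k\ge1$. ∎

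## 5. Discussion

With periodic tuning, Van-ISIS and Van-ISIS-R recover the true model at the minimax signal strength, in a number of iterations of optimal order. The depth need not be known. On the event used to prove Theorem 3, (18) shows that one may stop as soon as a full period ends at the model from which it started.

Theorem 3 is a statement about rates. Its signal constant is exponential in a power of $K$, its tuning requires bounds on the design and the noise, and it assumes $a\ge t$. We do not know how far these requirements can be relaxed under the three original screening criteria. We also leave open whether the factor $K$ in front of $D_1(\beta)$ in Theorem 2 is necessary.

## Appendix A. Proof of preliminary results

**Proof of Proposition 1.** Adding $X_i$ to $\mathcal S$ reduces the residual sum of squares by $u_i^2/\|M_{\mathcal S}X_i\|^2$, and its fitted coefficient is $u_i/\|M_{\mathcal S}X_i\|^2$. The three criteria therefore rank $|u_i|/\|M_{\mathcal S}X_i\|^r$ with $r=0,1,2$.

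The vector $M_{\mathcal S}X_i$ is a combination of at most $s$ columns, with coefficient 1 on $X_i$. Hence $\mu\le\|M_{\mathcal S}X_i\|^2\le\|X_i\|^2\le L$, and the claim follows. ∎

**Proof of Proposition 2.** Let $\hat\beta$ be the least squares fit on $\mathcal S$, and put $w=X(\beta-\hat\beta)=M_{\mathcal S}Y-\epsilon$. Then
$$\|w\|^2\ge\mu\|\beta_{\mathcal U}\|^2\ge\mu\beta_{\min}\|\beta_{\mathcal U}\|_1\ge\mu\beta_{\min}^2 .$$
On $\mathcal E_\epsilon$, we can thus write $w^\top\epsilon=b\|w\|^2$ with $|b|\le1/4$. It follows that
$$F(\mathcal S)=(1+2b)\|w\|^2,\qquad G(\mathcal S)=(M_{\mathcal S}Y)^\top w=(1+b)\|w\|^2.$$
These identities give all three inequalities. ∎

**Proof of Proposition 3.** *(a)* The nested sets $\mathcal U_l=\bigcup_{i\ge l}\mathcal V_i$ satisfy
$$\|\beta_{\mathcal U_{l+1}}\|^2\le\|\beta_{\mathcal V_l}\|^2/3\le e^{-1}\|\beta_{\mathcal U_l}\|^2 .$$

*(b)* Let $\mathcal I$ be the set of $k$ for which the first term attains the maximum in (5). We count the other steps first.

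Let $\phi$ be the nonincreasing function on $(0,\infty)$ that equals $1/|\beta_j|$ on an interval of length $\beta_j^2$ for each $j\in\mathcal T$, and vanishes beyond $\|\beta\|^2$. Then $\int\phi^2=t$. Its running average $\bar\phi(z)=z^{-1}\int_0^z\phi$ is also nonincreasing.

The norm $\|\beta_{\mathcal U_k}\|_1$ is the integral of $\phi$ over a set of measure at most $\rho_k$, so it is at most $\rho_k\bar\phi(\rho_k)$. For $k\notin\mathcal I$, (5) gives
$$\alpha\le\Lambda(\rho_k-\rho_{k+1})\bar\phi(\rho_k)^2\le\Lambda\int_{\rho_{k+1}}^{\rho_k}\bar\phi^2 .$$
Hardy's inequality states that $\int_0^\infty\bar\phi^2\le4\int_0^\infty\phi^2$ (Hardy et al., 1952, Theorem 327). So at most $4\Lambda t/\alpha$ steps lie outside $\mathcal I$.

For $k\in\mathcal I$, put $w_k=\|\beta_{\mathcal C_k}\|^2>0$. By (5), $1/\rho_{k+1}-1/\rho_k\ge1/(\Lambda w_k)$. Summing gives
$$\sum_{i\in\mathcal I,\ i<k}\frac1{w_i}\le\frac\Lambda{\rho_k}.\tag{20}$$

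Suppose that $N_l\geq1$ of the $w_k$ lie in $[4^l,4^{l+1})$. Applying (20) at the last such $k$, where $\rho_k\ge4^l$, gives $N_l\le4\Lambda+1$. Part (a), applied to even and odd $l$ separately, shows that at most $2D_1(\beta)$ values of $l$ occur. Hence $|\mathcal I|\le(8\Lambda+2)D_1(\beta)$.

*(c)* The sets $\mathcal C_k$ are now disjoint, and $\rho_k\ge\sum_{i\in\mathcal I,\,i\ge k}w_i$. Let $w$ be one of the $w_i$. Put $\mathcal I_w=\{i\in\mathcal I:w_i\le w\}$ and $2B=\sum_{i\in\mathcal I_w}w_i$.

Let $k$ be the last index in $\mathcal I_w$ with $\sum_{i\in\mathcal I_w,\,i\ge k}w_i\ge B$. Then $\rho_k\ge B$ and $\sum_{i\in\mathcal I_w,\,i<k}w_i\ge B-w$. Since $1/w_i\ge w_i/w^2$ on $\mathcal I_w$, (20) gives $B(B-w)\le\Lambda w^2$. Thus $2B\le hw$ with $h=2\sqrt\Lambda+2$.

Start from $\bigcup_{i\in\mathcal I}\mathcal C_i$ and remove the sets $\mathcal C_i$ in decreasing order of $w_i$. By the last inequality, each removal multiplies the remaining squared norm by at most $1-1/h\le e^{-1/h}$. This produces a chain of $|\mathcal I|$ nonempty sets, so $|\mathcal I|\le D_h(\beta)$. ∎

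**Proof of Proposition 4.** Put $\Delta=\beta^o-\theta$, $z=g(\beta^o)$ and $g=g(\theta)=z+X^\top X\Delta$. Then $z_{\mathcal T}=0$ and $\|z\|_\infty\le\tau_0\lambda/4$. Define
$$\mathcal I_1=\{j\notin\mathcal T:0<|\theta_j|\le\lambda\},\quad\mathcal I_2=\{j\notin\mathcal T:|\theta_j|>\lambda\},\quad\mathcal I_3=\{j\in\mathcal T:|\theta_j|<\gamma\lambda\}.$$
On $\mathcal T$, we have $|\beta^o_j|\ge\beta_{\min}/2\ge2\gamma\lambda$, so $p_\lambda(|\beta_j^o|)$ is the maximum of $p_\lambda$. On $\mathcal I_3$, we have $|\Delta_j|\ge\beta_{\min}/4$ and hence $\lambda\le\mu|\Delta_j|/2$.

To prove (6), expand $\|X\Delta\|^2=\sum_j(g_j-z_j)\Delta_j$ and use (2).

- On $\mathcal I_1$, the summand is at most $-\lambda|\theta_j|/4$.
- On $\mathcal I_2$, it is at most $|z_j||\theta_j|\le\mu\Delta_j^2/4$.
- On $\mathcal I_3\cap\mathcal W$, it is at most $\lambda|\Delta_j|/2\le\mu\Delta_j^2/4$.
- The summands over $\mathcal V$ add up to $\Gamma$, and all others vanish.

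Since $\mu\|\Delta\|^2\le\|X\Delta\|^2$, we obtain
$$\tfrac34\|X\Delta\|^2+\tfrac14\lambda\|\theta_{\mathcal I_1}\|_1\le\Gamma.\tag{21}$$
Also $\Gamma=(X_{\mathcal V}\beta^o_{\mathcal V})^\top X\Delta$, so
$$\Gamma^2\le L\|\beta^o_{\mathcal V}\|^2\|X\Delta\|^2\le\tfrac43L\|\beta^o_{\mathcal V}\|^2\,\Gamma.$$
This proves (6).

For (7), write $R_\lambda(\theta)=\|X\Delta\|^2+\sum_je_j$, where
$$e_j=p_\lambda(|\theta_j|)-p_\lambda(|\beta^o_j|)-2z_j\theta_j .$$
These terms vanish outside $\mathcal I_1\cup\mathcal I_2\cup\mathcal I_3$.

- On $\mathcal I_1$, $0\le e_j\le\frac32\lambda|\theta_j|$.
- On $\mathcal I_2$, $-\frac12\mu\Delta_j^2\le e_j\le\frac32\lambda|\theta_j|\le\frac32\Delta_j^2$.
- On $\mathcal I_3$, $-\frac12\mu\Delta_j^2\le-\lambda|\Delta_j|\le e_j\le0$.

The lower bounds give $R_\lambda(\theta)\ge\mu\|\Delta\|^2/2$. The upper bounds and (21) give
$$R_\lambda(\theta)\le\Big(1+\frac3{2\mu}\Big)\|X\Delta\|^2+\frac32\lambda\|\theta_{\mathcal I_1}\|_1\le\frac{6\Gamma}{\tau_0}.$$

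For (8), note that $p_{\lambda/2}\le p_\lambda$, and that $p_{\lambda/2}(|\theta_j|)\le p_{\lambda/2}(|\beta^o_j|)$ on $\mathcal T$. Therefore
$$R_{\lambda/2}(\theta)-R_\lambda(\theta)\le\sum_{j\in\mathcal T}\{p_\lambda(|\beta^o_j|)-p_\lambda(|\theta_j|)\}\le\lambda\|\Delta_{\mathcal I_3}\|_1\le\frac{4\lambda}{\beta_{\min}}\|\Delta\|^2 .$$
The lower bound in (7) now yields (8). ∎
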